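# Welfare limits of alternating information structures in a queue with strategic customers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dimitrakopoulos, Economou and Leonardos studied an M/M/1 queue whose length is alternately shown and hidden for exponentially distributed periods. They observed numerically that alternation can raise welfare. We study how large this improvement can be, measuring welfare by the customers' total net benefit per time unit. Let $C$ be the waiting cost rate. When reneging customers are fully refunded, we prove that in their model the gain over the observable queue is always less than $\frac{\sqrt5-1}{2}C$, and that this constant is best possible. We then construct a display that passes this barrier by making a small fraction of its unobservable periods very long. The display never consults the queue. Nevertheless, for every load $\rho>1$ and every finite cost of reneging, its equilibrium welfare tends to $C\rho/(\rho-1)$ as the service value grows and the periods are scaled suitably. No information policy, even a state-dependent one, can exceed this value. At any fixed load $\rho>1$, exponential alternation stays bounded away from it for large integer normalized service values, whatever the finite cost of reneging. As in the original model, customers do not see the display's past.

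## 1 Introduction

The economic analysis of queues starts from two models. In that of Naor [11], customers see the queue before deciding whether to join. In that of Edelson and Hildebrand [6], they do not. Both perform poorly when demand exceeds capacity, because customers keep joining until waiting has consumed almost all of the service value.

Dimitrakopoulos, Economou and Leonardos [5] connected the two models by a display that is switched on and off for exponential times, independently of the queue. Customers who join while it is off may renege when it comes back on. The authors characterized the equilibrium, and their experiments show that suitable switching rates can give higher welfare than either classical model. In this paper we find the limit of that improvement, and a modification of the display that goes beyond it.

### 1.1 Motivation, objectives and contribution

A display driven by a timer is a very restricted instrument. General signaling mechanisms choose each message according to the queue length, and one would expect this freedom to be valuable. We therefore ask how much the model of [5] can gain, and whether its limitations come from ignoring the queue or only from the exponential durations.

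Welfare means the customers' total net benefit per time unit. Without fees, it is the social welfare of [5]. We write $\rho$ for the load and $\nu$ for the net service value divided by the cost of one mean service time.

* **A sharp barrier (Theorem 4.1).** Suppose that the entrance fee is fully refunded on reneging. For all values of the other parameters, the equilibrium of [5] gains less than $\kappa C$ over the observable queue, where $\kappa=(\sqrt5-1)/2\approx0.618$. The gain over the better classical model can be arbitrarily close to $\kappa C$.
* **A gap for every refund (Theorem 4.2).** For $\rho>1$, no information policy yields more than $C\rho/(\rho-1)$. As $\nu\to\infty$ with $\rho$ and the fractional part of $\nu$ fixed, exponential alternation stays bounded away from this ceiling. This holds uniformly over the switching rates and over all finite refunds or penalties.
* **An asymptotically optimal timer (Theorem 5.1).** Let the unobservable periods be a suitable mixture of two exponentials. For every $\rho>1$ and every finite cost of reneging, equilibrium welfare is then within $O(C\nu^{-1/16})$ of the ceiling.

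For example, take $\rho=2$ and let $\nu\to\infty$ through the integers. The observable queue yields $C$ in the limit, and the models of [3] and [8] yield no more. The new display yields $2C$, which no signaling mechanism can exceed.

The construction uses rare long unobservable periods, which we call *blackouts*. An arriving customer cannot distinguish a blackout from an ordinary unobservable period. If uninformed customers joined even slightly faster than the server works, blackouts would be very costly for them. Their joining rate is therefore held close to the service rate, although the queue is usually well below Naor's threshold. The few informed customers collect the resulting surplus.

### 1.2 Literature review

The model of [5] has two earlier models as limits. Hu, Li and Wang [8] inform a random fraction of the arrivals, and show that partial ignorance improves welfare at high loads. Burnetas, Economou and Vasiliadis [3] let customers join blindly and inform them later by announcements. The welfare comparisons in [5] are numerical. That paper proposes constant durations and dynamic control of the display as further topics. Our results bound what either can achieve in overload, and show that dynamic control is asymptotically unnecessary for welfare there.

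State-dependent disclosure in queues was studied by Lingenbrink and Iyer [10], in the persuasion framework of Kamenica and Gentzkow [9]. The closest welfare analysis is that of Anunrojwong, Iyer and Manshadi [1]. In their basic model, with load at most one and no reneging, efficient mechanisms have a threshold form and improve little on full information when customers are homogeneous. Our ceiling, Proposition 3.1, is a simple form of the obedience constraint in [1, 10], and we use it only as a benchmark. Pooling good and bad states under one message is the basic device of [9]. Here the pooled states are generated by the timer itself.

Che and Tercieux [4] emphasize that a design must keep customers willing to stay as their beliefs evolve. We verify this for our construction. Other recent work uses timing in different ways: Hassin and Ravner [7] control admissions without observing the queue, and Avrachenkov and Yechiali [2] study joining decisions in a two-phase random environment.

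Section 2 describes the model. Section 3 computes the customers' benefit and derives general welfare relations. Sections 4 and 5 contain the bounds and the construction, and Section 6 concludes. The incentive to stay is checked in the Appendix.

## 2 Model and strategies

Customers arrive at a first-come-first-served (FCFS) M/M/1 queue with arrival rate $\lambda$ and service rate $\mu$. Each values service at $R$ and incurs cost $C$ per time unit in the system. She pays $f_e$ on entering and $f_s$ on being served. If she reneges, she receives $r\in(-\infty,f_e]$. Put

$$\rho=\frac\lambda\mu,\qquad \nu=\frac{\mu(R-f_e-f_s)}{C}>1,\qquad d=\frac{\mu(f_e-r)}{C}\ge0 .$$

From now on we choose units so that $\mu=C=1$. A customer who joins receives $\nu$ if served and $-d$ if she reneges, less her time in the system. Full refund means $d=0$.

A *display* is a Markov chain $I(t)$, independent of arrivals and services, with an observable state $o$ and one or two unobservable *phases* $i$. It moves from $i$ to $o$ at rate $\theta_i$, and from $o$ to $i$ at rate $\beta_i\theta_i/\gamma$. The positive numbers $\gamma,\beta_i$ sum to one and are its stationary probabilities. With one phase, this is the model of [5], with $\theta=\theta_1$ and $\zeta=(1-\gamma)\theta/\gamma$. We call it *exponential alternation*.

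In state $o$, everyone sees the queue and her own position. Otherwise, an arriving customer learns only that the display is off. She sees neither the phase nor the past, and holds steady-state beliefs. If she joins, she learns nothing more until her service is completed or the display comes on.

We use the *potential equilibrium strategies* (PES) of [5]. Let $n=\lfloor\nu\rfloor$ and $m=\lfloor\nu+d\rfloor$. Under a PES, a customer

* joins in state $o$ if and only if her position would be at most $n$;
* joins with probability $q$ when the display is off;
* reneges only when the display comes on, and then if and only if her position exceeds $m$.

The resulting chain has a unique steady state, since it returns to the finitely many states with $I=o$ in finite mean time and the queue can always empty. Let $\mathcal U$ be the expected benefit of joining while the display is off. We call $q$ an *equilibrium joining probability* if

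$$q>0\Rightarrow\mathcal U\ge0,\qquad q<1\Rightarrow\mathcal U\le0 .$$

For exponential alternation there is exactly one such $q$ [5, Theorem 4.1]. Our results about that model refer to this equilibrium.

Let $N$ be the steady-state number of customers, $\pi_k=\Pr[N=k]$, $T=1-\pi_0$ the throughput, and $a$ the reneging rate. Welfare is

$$W=\nu T-EN-da. \tag{2.1}$$

When $f_e=f_s=0$, the quantity $CW$ is the social welfare $S_e$ of [5]. We mark quantities of the permanently observable queue by $o$, so that $\pi^o_k\propto\rho^k$ for $0\le k\le n$. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Table 1 gives the remaining notation.

| Symbol | Meaning |
|---|---|
| $\delta=\nu-n$ | fractional part of $\nu$ |
| $b=\rho q$ | joining rate while the display is off |
| $Z=n-N$ | distance below Naor's threshold, possibly negative |
| $Y$ | $Z$ conditioned on $I=o$; thus $n-m\le Y\le n$ |
| $Z_i,\ N_i$ | $Z$ and $N$ conditioned on $I=i$ |
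| $e_i,\ p_i$ | $\Pr[N_i=0]$ and $\Pr[N_i\ge m]$ |

*Table 1: Notation.*

## 3 Customer expected net benefit

We first describe the queue in one phase, omitting the index $i$ from the constants. Let $\sigma\in[0,1)$ and $1/\alpha>1$ be the roots of $x^2-(b+1+\theta)x+b=0$. Put

$$S=\frac{\sigma}{1-\sigma},\qquad s=1+S,\qquad A=\frac{\alpha}{1-\alpha}.$$

The sum and product of the roots, together with the values of the quadratic at $\sigma$ and $1$, give

$$\alpha\ge\frac1{b+1+\theta},\qquad b(1-\alpha)=b-\sigma=\theta S,\qquad \theta As=1,\qquad S-A=\frac{b-1}{\theta}. \tag{3.1}$$

**Lemma 3.1.** *Let $Y,G,G'$ be independent, with $\Pr[G\ge j]=\sigma^j$ and $\Pr[G'\ge j]=\alpha^j$ for $j=0,1,\dots$. Under any PES,*

$$Z_i\overset{d}{=}H-G,\qquad\text{where } H=\min(n,Y+G'). \tag{3.2}$$

*Moreover,*

$$EZ_i=EY-\frac{b-1+e_i}{\theta_i}. \tag{3.3}$$

*Proof.* The display leaves each state at a rate that does not depend on the queue. Hence a period of phase $i$ starts with $Z$ distributed as $Y$ and ends, before any reneging, with $Z$ distributed as $Z_i$.

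Let $X$ be the number of entrances minus the number of potential service completions during the period. Let $-G'$ be the running minimum of this random walk, and let $G=X+G'$. If the initial queue is $k$, the final queue is $(k-G')^++G$.

By first-step analysis, the walk reaches $-1$ before the period ends with probability $\alpha$, and it reaches $+1$ with probability $\sigma$. Thus $G'$ and the running maximum are geometric with these parameters. By time reversal, $G$ has the law of the running maximum. The strong Markov property at the first visit to $-j$, together with the exponential duration, shows that the law of $G$ given $G'=j$ does not depend on $j$. This proves (3.2).

The average drift of the queue in phase $i$ is $b-(1-e_i)$, and the mean duration is $1/\theta_i$. This gives (3.3). ∎

We have $N_i=(n-H)+G$ with $n-H\le m$. Hence, given $N_i\ge m$, the excess $N_i-m$ has the law of $G$. In particular,

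$$a=\sum_i a_i,\qquad a_i=\beta_i\theta_ip_iS_i. \tag{3.4}$$

Let $U_i(k)$ be the expected benefit of joining in phase $i$ behind $k$ customers. The next lemma isolates the value $\omega_i$ of the option to renege.

**Lemma 3.2.** *We have $U_i(k)\ge\nu-k-1$ and*

$$(1-\gamma)\,\mathcal U=\sum_i\beta_i\,(EZ_i+\delta-1+\omega_i),\qquad \omega_i=p_i(1-\alpha_i)(s_i-\varphi), \tag{3.5}$$

*where $\varphi=\nu+d-m\in[0,1)$.*

*Proof.* Let $\Pi$ count the potential service completions until the display comes on. Customers ahead of the tagged customer renege only if she does. By reneging from position $j>m$, she replaces $\nu-j$ by $-d$. Therefore

$$U_i(k)=\nu-k-1+E(k+1-\Pi-\nu-d)^+ .$$

The last term vanishes for $k<m$, so its average over $N_i$ is $p_iE(G-\Pi+1-\varphi)^+$. Now $\Pr[G\ge\Pi]=E\sigma^\Pi=\theta/(1+\theta-\sigma)=1-\alpha$. Given $G\ge\Pi$, the difference $G-\Pi$ has mean $S$. This yields $\omega_i$. ∎

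The law of $Y$ is the stationary law of the system watched only in state $o$. That chain is finite, has one closed class, and has rates continuous in $q$. So $\mathcal U$ is continuous in $q$, and an equilibrium joining probability exists.

We next record the benchmark. A general *information policy* may send arbitrary public or private messages, based on the present and past of the system.

**Proposition 3.1.** *Let $\rho>1$. Under FCFS and any information policy, every steady-state equilibrium with $EN<\infty$ satisfies $W\le\rho/(\rho-1)$.*

*Proof.* By Little's law, $W/\rho$ is the mean benefit of an arrival. A customer can ignore all messages, join and stay. Since Poisson arrivals see time averages, this earns at least $\nu-1-EN$. By (2.1), $\nu-EN\ge W$. Hence $W/\rho\ge W-1$. ∎

For displays, the distance to this ceiling can be written exactly.

**Proposition 3.2.** *For any display and any equilibrium joining probability,*

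$$W=\gamma\rho\,E(Y+\delta-1)^++(1-\gamma)\rho\,\mathcal U^+ \tag{3.6}$$

*and*

$$\Big(1-\frac1\rho\Big)W=1-\nu\pi_0-da-\Lambda, \tag{3.7}$$

*where*

$$\Lambda=\gamma E(1-\delta-Y)^++\sum_i\beta_i\omega_i+(1-\gamma)\,\mathcal U^-\ge0 .$$

*Proof.* Equation (3.6) adds the benefits of informed and uninformed arrivals, using $q\,\mathcal U=\mathcal U^+$. Apply $x^+=x+x^-$ to both terms and use (3.5). This gives $W/\rho=\nu-1-EN+\Lambda$. Now substitute $\nu-EN=W+\nu\pi_0+da$. ∎

**Proposition 3.3.** *(a) In any steady state, $T\ge T_o$ implies $W\le W_o$. Under a PES, $q=1$ implies $T\ge T_o$.*

*(b) Suppose that each arrival is uninformed with a fixed probability, independently of everything else. Suppose that informed arrivals use the threshold $n$, and that nobody reneges from a position at most $n$. These conditions cover [3] and [8]. Then, in equilibrium, $W\le\max(1,W_o)$.*

*Proof.* (a) Level crossing gives $\pi_{k+1}\le\rho\pi_k$. If $\pi_0\le\pi_0^o$, then $\pi_k\le\pi^o_k$ for $k\le n$, and so

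$$W\le\sum_{k=1}^n(\nu-k)\pi_k\le W_o .$$

If $q=1$, then $\pi_k=\rho^k\pi_0$ for $k\le n$, which forces $\pi_0\le\pi_0^o$.

(b) If all uninformed customers join, the argument of (a) gives $W\le W_o$. Otherwise $\nu-1-EN\le0$, so $W\le\nu-EN\le1$. ∎

In particular, no display improves on the observable queue in both throughput and customer welfare.

## 4 Equilibrium welfare under exponential alternation

In this section there is one phase. We write $w=EZ_1$, $e=e_1$ and $p=p_1$, and we put

$$V=E[Z;\,Z<n],\qquad V_1=E[Z_1;\,Z_1<n]=w-ne .$$

Then $W=\delta T+V-da$ and $W_o=\delta T_o+V_o$. In the observable queue, $\Pr[Z=j]\propto\rho^{-j}$ for $0\le j\le n$. It follows that $V_o\ge0$ and

$$(\rho-1)V_o\le1. \tag{4.1}$$

For fixed $\rho>1$, we also have $V_o\to1/(\rho-1)$ and $T_o\to1$ as $n\to\infty$.

The first lemma bounds the gain in terms of the unobservable periods alone.

**Lemma 4.1.** *For every PES and every $d$,*

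$$V-V_o\le(1-\gamma)\Big\{(\rho-b)V_o\,E[Z_1;\,0<Z_1<n]-EZ_1^--V_o\Pr[Z_1<0]\Big\}.$$

*Proof.* Let $z_j=\Pr[Z=j]$. Reneging never takes the queue below $n$, so level crossing gives

$$\rho z_j-z_{j-1}=(1-\gamma)(\rho-b)\Pr[Z_1=j],\qquad1\le j\le n .$$

Define $h_0=0$ and $h_{j+1}=\rho h_j+V_o-j$. Summation by parts gives

$$\sum_{j=1}^nh_j(\rho z_j-z_{j-1})=\sum_{j=0}^{n-1}z_j(j-V_o)+\rho h_nz_n .$$

For the distribution of the observable queue, the left side is zero and the right side is $(V_o+\rho h_n)\pi^o_0$. Hence $\rho h_n=-V_o\le0$. For the alternating system, the same identity now reads

$$V-V_o=(1-\gamma)(\rho-b)\sum_{j=1}^nh_j\Pr[Z_1=j]-EZ^--V_o\Pr[Z<0].$$

Induction and (4.1) give $h_j\le jV_o$. Use this for $j<n$, drop the term $j=n$, and keep only the contribution of the unobservable phase to the last two terms. ∎

The second lemma limits the welfare rate during unobservable periods when uninformed customers are willing to balk.

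**Lemma 4.2.** *If $d=0$ and $\mathcal U\le0$, then $w\le1$ and $V_1<\kappa$.*

*Proof.* Here $m=n$, $\varphi=\delta$ and $0\le H\le n$. Since $p(1-\alpha)\le1$, equation (3.5) gives

$$1-w\ge(1-\alpha)sp=\frac{sp}{1+A}. \tag{4.2}$$

In particular, $w\le1$.

Let $t=\Pr[H=n]>0$, so that $e=t/s$. Since $w+S=EH\le n-1+t$,

$$V_1=w-\frac{nt}{s}\le(s-n)\Big(\frac ts-1\Big).$$

If $s>n$, then $V_1\le0$ and we are done. If $s\le n$, then $V_1\le v:=w-t$. It therefore suffices to prove $v<\kappa$, and we may assume $v>0$.

Put $Q_j=\Pr[H\ge j]$. Conditioning on $Y$ in (3.2) shows that

$$Q_{j+1}\ge\alpha Q_j,\qquad 0\le j<n. \tag{4.3}$$

Summing (4.3) gives $EH\ge\alpha(1+EH-t)$, that is, $A(1-t)\le w+S$. Hence

$$(1+A)(1-t)\le s+v\le s(1+v). \tag{4.4}$$

Next multiply (4.3) by $1-\sigma^j$ and sum. This gives

$$\sum_{j=1}^n(1-\sigma^{j-1})Q_j\ \ge\ \alpha\Big(\sum_{j=1}^n(1-\sigma^j)Q_j-t\Big).$$

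Since $p=E\sigma^H$, we have $\sum_{j=1}^n\sigma^{j-1}Q_j=s(1-p)$. The inequality becomes

$$w-1+sp\ge\alpha(v+Sp).$$

By (4.2), its left side is at most $\alpha sp$. Therefore $p\ge v$.

Combining this with (4.2) and (4.4), we obtain

$$(1-w)(1+v)\ \ge\ \frac{(1-w)(1+A)(1-t)}{s}\ \ge\ v(1-t)=v(1-w)+v^2 .$$

Thus $v^2\le1-w<1-v$, which means $v<\kappa$. ∎

**Theorem 4.1.** *Under exponential alternation with full refund, the equilibrium welfare satisfies*

$$W<W_o+\kappa,\qquad \kappa=\frac{\sqrt5-1}{2},$$

*for all $\rho,\theta,\zeta>0$ and $\nu>1$. If $W_u$ is the equilibrium welfare of the unobservable queue, then the supremum of $W-\max(W_o,W_u)$ over these parameters is exactly $\kappa$.*

*Proof.* **Upper bound.** Suppose that $W-W_o\ge\kappa$. By Proposition 3.3(a), $T<T_o$ and $q<1$. Hence $V-V_o\ge\kappa$ and $\mathcal U\le0$, so Lemma 4.2 applies.

Given $Z_1\le0$, the variable $-Z_1$ has the law of $G$. Thus

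$$EZ_1^-=pS,\qquad \Pr[Z_1<0]=\frac{pS}{s},\qquad E[Z_1;\,0<Z_1<n]=V_1+pS .$$

By (3.1), $b\ge\sigma=1-1/s$. Together with (4.1), this gives $(\rho-b)V_o\le1+V_o/s$. Lemma 4.1 therefore yields

$$V-V_o\le(1-\gamma)\Big(1+\frac{V_o}{s}\Big)V_1. \tag{4.5}$$

In particular, $V_1>0$. Also $EY\le EH=w+S\le s$, so

$$V_o+\kappa\le V\le(1-\gamma)V_1+\gamma EY<\kappa+\gamma s .$$

Hence $V_o/s<\gamma$. Now (4.5) gives $V-V_o\le(1-\gamma^2)V_1<\kappa$, a contradiction.

**Sharpness.** Fix an integer $\nu=n\ge2$ and a number $A\in(0,\kappa)$. Take $\theta=1/A$ and $\zeta=\sqrt\rho$, and consider $q=0$. Then $\sigma=0$ and $\alpha=A/(1+A)$.

As $\rho\to\infty$, we have $\gamma\to0$ and $\gamma\rho\to\infty$. Since $\gamma\rho\Pr[Y\ge1]=T\le1$, it follows that $\Pr[Y=0]\to1$. By (3.2), $Z_1$ converges in law to $\min(n,G')$. By (3.5),

$$\lim_{\rho\to\infty}\mathcal U\le A-1+\frac1{(1+A)^2}=\frac{A(A^2+A-1)}{(1+A)^2}<0 .$$

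So $q=0$ is the equilibrium for large $\rho$, and $W=V\to E[G';\,G'<n]$. Meanwhile $W_o\le1/(\rho-1)\to0$. Also $W_u=0$, because customers in an overloaded unobservable queue are indifferent about joining. Now let $n\to\infty$ and then $A\uparrow\kappa$. ∎

The refund assumption cannot be dropped. If $d\ge1$, the same example has $\omega_1=0$ and works for every $A<1$, so the gain approaches $1$. This, however, uses loads tending to infinity. At a fixed load, no choice of refund reaches the ceiling.

**Theorem 4.2.** *Fix $\rho>1$ and $\delta\in[0,1)$, and let $\nu=n+\delta$. Under exponential alternation, the equilibrium welfare satisfies*

$$\limsup_{n\to\infty}\ \sup_{\theta,\zeta>0,\ 0\le d<\infty}W<\frac{\rho}{\rho-1}.$$

*Proof.* Otherwise, by Proposition 3.1, $W\to\rho/(\rho-1)$ along a sequence of systems with $n\to\infty$. Since $W_o\to\delta+1/(\rho-1)$, eventually $W>W_o$. Then $q<1$, and (3.5) gives $w\le1-\delta$. By (3.7),

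$$\nu\pi_0\to0,\qquad\gamma EY^-\to0 .$$

We have $W\le\nu-EN=\delta+w+\gamma(EY-w)\le1+\gamma(EY-w)$. So eventually

$$\gamma(EY-w)\ge\eta:=\frac1{2(\rho-1)}.$$

This has two consequences. First, (3.3) gives $b>1-e$, and hence $(\rho-b)V_o\le1+eV_o$. Second, $S=EH-w\ge EY-w\ge\eta/\gamma$. Thus $S\ge\eta$, and eventually $EY^-\le S$.

Since $H\ge Y$, we get $EH^+\le w+S+EY^-\le1+2S$. By Jensen's inequality,

$$\Pr[Z_1<0]\ge E\sigma^{H^++1}\ge\Big(1-\frac1s\Big)^{2s}\ge\eta' .$$

Here $\eta'>0$ depends only on $\rho$, because $s\ge1+\eta$. Lemma 4.1 and $(1-\gamma)e\le\pi_0$ now give

$$V-V_o\le(1-\gamma)(w-\eta'V_o)+n\pi_0V_o .$$

The upper limit of the right side is at most $\big(1-\delta-\eta'/(\rho-1)\big)^+<1-\delta$. But $V-V_o\ge W-\delta-V_o\to1-\delta$, a contradiction. ∎

## 5 Effects of rare long unobservable periods

For small $\varepsilon>0$, define the *blackout display* by

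$$\gamma=\varepsilon^3,\qquad\beta_1=1-\varepsilon-\varepsilon^3,\qquad\beta_2=\varepsilon,\qquad\theta_1=\varepsilon^5,\qquad\theta_2=\varepsilon^8. \tag{5.1}$$

Observable periods last about $\varepsilon^{-2}$ service times on average. Ordinary unobservable periods have mean $\varepsilon^{-5}$, and blackouts (phase 2) have mean $\varepsilon^{-8}$. The definition does not involve $\rho$, $\nu$ or $d$.

**Theorem 5.1.** *Fix $\rho>1$ and $d\in[0,\infty)$. There are $\varepsilon_0,K>0$, depending only on $\rho$ and $d$, such that the following holds whenever $\varepsilon\le\varepsilon_0$ and $\nu\ge\varepsilon^{-8}$. Under the blackout display, for every equilibrium joining probability:*

*(a) $W\ge\dfrac{\rho}{\rho-1}-K\sqrt\varepsilon$;*

*(b) no customer gains by reneging while the display is off, so the PES is an equilibrium even when reneging is allowed at all times.*

*Proof.* Part (b) is proved in the Appendix. Throughout, $\varepsilon$ is sufficiently small and the constants in $O(\cdot)$ depend only on $\rho$ and $d$. We show that every loss term in (3.7) is $O(\sqrt\varepsilon)$.

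**Step 1: preliminary bounds.** By (3.6), $W\ge0$. Hence (3.7) gives $\pi_0\le1/\nu\le\varepsilon^8$. Also $\gamma\rho E(Y-1)^+\le W\le\rho/(\rho-1)$ and $Y\ge-d-1$. Therefore

$$E|Y|=O(\varepsilon^{-3}). \tag{5.2}$$

**Step 2: the uninformed joining rate.** Put $c=b-1$ and $M=\sum_i\beta_i/\theta_i$, so that $\varepsilon^{-7}\le M\le2\varepsilon^{-7}$. We have $\sum_i\beta_ie_i/\theta_i\le\pi_0/\theta_2\le1$. Thus (3.3), (3.5) and (5.2) give

$$(1-\gamma)\,\mathcal U=-cM+\sum_i\beta_i\omega_i+O(\varepsilon^{-3}).$$

By (3.1),

$$0\le\omega_i\le(1-\alpha_i)s_i=1+\frac{(1-\alpha_i)c}{\theta_i},\qquad\alpha_i\ge\frac1{\rho+2}.$$

If $c>0$, then $q>0$ and $\mathcal U\ge0$, so $cM/(\rho+2)\le O(\varepsilon^{-3})$. If $c<0$, then $q<1$ and $\mathcal U\le0$, so $|c|M\le O(\varepsilon^{-3})$. In either case,

$$c=O(\varepsilon^4). \tag{5.3}$$

In particular, $0<q<1$ and $\mathcal U=0$.

Equations (3.1) also give $\theta_is_i^2=1+(c+\theta_i)s_i$. Hence $s_i\le\theta_i^{-1/2}+1+|c|/\theta_i$, and so

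$$s_1=O(\varepsilon^{-5/2}),\qquad s_2=O(\varepsilon^{-4}),\qquad A_i=S_i-\frac c{\theta_i}=O(\varepsilon^{-4}). \tag{5.4}$$

**Step 3: short queues are rare.** Put $u_o=0$ and $u_i=(\varepsilon^4-c)/\theta_i$, and consider

$$\Phi=\exp\{\varepsilon^5(Z+u_I)\}.$$

By (5.3), $\varepsilon^5u_i=O(\varepsilon)$. From a state with $1\le Z<n$, no transition involves reneging. Weighted by their rates, the jumps of $Z+u_I$ from such a state have the following sums.

| Display | Sum of jumps | Sum of squared jumps |
|---|---|---|
| phase $i$ | $1-b-\theta_iu_i=-\varepsilon^4$ | $1+b+\theta_iu_i^2=O(1)$ |
| state $o$ | $1-\rho+\frac{1-\gamma}{\gamma}(\varepsilon^4-c)=1-\rho+O(\varepsilon)$ | $1+\rho+\frac M\gamma(\varepsilon^4-c)^2=O(\varepsilon^{-2})$ |

Let $\mathcal G$ be the generator of the system. Since $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\mathcal G\Phi\le-\frac12\varepsilon^9\Phi$ at these states. The same holds at $Z=n$, where the only change is that the upward jump of $Z$ is absent.

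From a state with $Z\le0$, the total transition rate is $O(1)$ and every transition leads to $Z\le1$, where $\Phi\le2$. Consequently, at every state,

$$\mathcal G\Phi\le-\tfrac12\varepsilon^9\Phi+O(1).$$

The function $\Phi$ and the transition rates are bounded, so $E\,\mathcal G\Phi=0$. Hence $E\Phi=O(\varepsilon^{-9})$. Markov's inequality and $\varepsilon\ge\nu^{-1/8}$ give

$$\nu\Pr[N\le n/2]=O\big(\nu\varepsilon^{-9}e^{-\varepsilon^5n/2}\big)=O\big(\nu^{17/8}e^{-\nu^{3/8}/2}\big)=O(\varepsilon). \tag{5.5}$$

In particular, $\nu\pi_0=O(\varepsilon)$.

**Step 4: the option to renege is worth little.** The reneging rate is the entrance rate minus the throughput. Therefore

$$a\le(1-\gamma)b+\gamma\rho-1+\pi_0=O(\varepsilon^3).$$

By (3.1), (3.4) and (3.5), $\beta_i\omega_i\le a_is_i/b$. By (5.4),

$$a_1s_1\le as_1=O(\varepsilon^{1/2}),\qquad a_2s_2\le\beta_2\theta_2s_2^2=O(\varepsilon).$$

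Finally, $\gamma E(1-\delta-Y)^+\le(d+2)\varepsilon^3$ and $\mathcal U^-=0$. Thus $\nu\pi_0+da+\Lambda=O(\sqrt\varepsilon)$, and (3.7) proves (a). ∎

Taking $\varepsilon=\nu^{-1/8}$ and using Proposition 3.1 gives the following.

**Corollary 5.1.** *Fix $\rho>1$ and $d\in[0,\infty)$. As $\nu\to\infty$, a three-state display that runs independently of the queue achieves equilibrium welfare within $O(\nu^{-1/16})$ of the supremum over all information policies and equilibria covered by Proposition 3.1. Both quantities tend to $\rho/(\rho-1)$.*

Table 2 compares the information structures.

| Information structure | Best limiting welfare, in units of $C$ |
|---|---|
| Unobservable [6] | $0$ |
| Observable [11] | $\frac1{\rho-1}$ |
| Delayed or heterogeneous information [3, 8] | at most $\max\big(1,\frac1{\rho-1}\big)$ |
| Exponential alternation [5], full refund | at most $\frac1{\rho-1}+\kappa$ |
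| Exponential alternation [5], any finite $d$ | strictly less than $\frac1{\rho-1}+1$ |
| Blackout display, any fixed finite $d$ | $\frac1{\rho-1}+1$ |
| Arbitrary information policy | $\frac1{\rho-1}+1$ |

*Table 2: Upper limits of the best equilibrium welfare, for fixed $\rho>1$, as $\nu\to\infty$ through the integers.*

## 6 Summary and conclusions

With full refunds, the supremum of the customer welfare gain from exponential alternation is exactly $\frac{\sqrt5-1}{2}C$. This barrier is a property of the exponential durations. In an overloaded system with a finite cost of reneging, one additional hidden phase lets a timer match the best state-dependent information policy as the service value grows.

The construction is asymptotic. We have not optimized its exponents, and its periods are too long to be recommended as practical settings. It also relies on customers not knowing how long the display has been off.

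Three questions remain open: the best rate in Corollary 5.1, the sharp constant in Theorem 4.1 for $0<d<1$, and the best queue-independent display when reneging is impossible.

## Appendix: Reneging during unobservable periods

We prove Theorem 5.1(b). The difficulty is that a long wait with the display off is evidence of a blackout, in which the queue tends to be longer.

Once a customer has seen her position, the PES is optimal for her. Nobody in the first $m$ positions ever reneges, and her position can only improve. Before that, her only available deviation is to choose a time $\tau\ge0$, possibly at random, and leave then if she is still present and uninformed.

Consider a customer who joins while the display is off. Let $I$, $N$ and $Z$ now denote the phase and the queue variables at her arrival, and let $\Pi_\tau$ count the potential service completions in the next $\tau$ time units. Let $D_\tau$ be the event that the display has stayed off and $\Pi_\tau\le N$. Put $F_i(k)=U_i(k)+d$. The advantage of the PES over leaving at time $\tau$ is

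$$B(\tau)=E[F_I(N-\Pi_\tau);\,D_\tau]=\sum_i\frac{\beta_ie^{-\theta_i\tau}}{1-\gamma}\sum_{l\ge0}\Pr[\Pi_\tau=l]\,g_i(l), \tag{A.1}$$

where $g_i(l)=E[F_i(N_i-l);\,N_i\ge l]$. We must show that $B(\tau)\ge0$ for all $\tau$.

Let $L=\lceil\max(s_1,s_2)\rceil$. By (5.4), $L=O(\varepsilon^{-4})$, so $m\ge n\ge4L$ for small $\varepsilon$.

### A.1 Short waits: $\tau\le4L$

With $F_i(-1)=\nu+d$, first-step analysis gives

$$(1+\theta_i)F_i(k)=-1+F_i(k-1)+\theta_i(\nu+d-k-1)^+,\qquad k\ge0 .$$

The functions $F_i$ are bounded, so we may differentiate (A.1) term by term. Using the recursion, we find

$$B'(\tau)=E\Big[1-\theta_I(\nu+d-N+\Pi_\tau-1)^+-(\nu+d)\mathbf 1\{N=\Pi_\tau\};\ D_\tau\Big].$$

We have $\theta_I\le\theta_1$ and $\Pr[D_\tau]\ge1-\theta_1\tau-\Pr[N<\Pi_\tau]$. The positive part is at most $Z^++d+\Pi_\tau$. Therefore

$$B'(\tau)\ge1-\theta_1\big(2\tau+d+EZ^+\big)-(\nu+d+1)\Pr[N\le\Pi_\tau].$$

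By (3.2), (5.2) and (5.4), $EZ_i^+\le EY^++A_i=O(\varepsilon^{-4})$. So the second term is $O(\varepsilon)$. Since $E2^{\Pi_\tau}=e^\tau$,

$$\Pr[N\le\Pi_\tau]\le\Pr[N\le n/2]+e^{4L}2^{-n/2}.$$

Conditioning on the display being off at most doubles the probability in (5.5). Also $L=O(\varepsilon^{-4})$ and $n\ge\varepsilon^{-8}-1$. So the third term is $O(\varepsilon)$ as well.

Thus $B'>0$ on $[0,4L]$. Since $B(0)=\mathcal U+d=d\ge0$, we have $B\ge0$ on this interval.

### A.2 Long waits: $\tau\ge4L$

By Lemma 3.2, $F_i(k)\ge m-1-k$. By Lemma 3.1, $N_i$ is the sum of a variable bounded by $m$ and an independent geometric variable of mean $S_i$. Hence

$$E[N_i-l\mid N_i\ge l]\le(m-l)^++S_i,$$

and therefore

$$g_i(l)\ge\Pr[N_i\ge l]\,\big(\min(l,m)-L\big).$$

By (5.5) and $\beta_i\ge\varepsilon$, we have $\Pr[N_i\ge2L]\ge1/2$. It follows that $g_i(l)\ge-L$ for $l<L$, that $g_i(l)\ge0$ for $l\ge L$, and that $g_i(2L)\ge L/2$.

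For $l<2L$, consecutive Poisson probabilities have ratio $\tau/(l+1)\ge2$. Thus

$$\Pr[\Pi_\tau<L]\le\Pr[\Pi_\tau=L]\le\tfrac12\Pr[\Pi_\tau=2L].$$

In each inner sum of (A.1), the term $l=2L$ therefore covers all the negative terms. Hence $B(\tau)\ge0$. ∎
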